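# Distribution-free density estimation by iterated transformations

Claude

*Autonomous unpublished manuscript*

**Summary.** The error of the empirical distribution function is a universal process read at the point $F(x)$. We show that the relative error of a density estimator can have the same property, up to a remainder of the size of an ordinary bias. The estimator is the iterated transformation kernel density estimator, with a smooth non-negative kernel, a spacings pilot, and bandwidths that decrease in stages to $h$. Both $h$ and $1/(nh)$ tend to zero polynomially. Wherever $f$ is positive and Hölder smooth of order $\beta\ge1$, a bounded number of iterations gives $\hat f/f=\Xi\circ F+O(h^\beta)$ with overwhelming probability, where $\Xi$ depends only on the uniform variables $F(X_i)$. Hence the estimator commutes with smooth increasing changes of scale to the same order. For normal, Cauchy or Pareto data, a slowly growing number of iterations makes the remainder smaller than every power of $n$, far into the tails. The law of $\hat f(x)/f(x)$ is within $O((nh)^{1/2}h^\beta)$ of a known law, and for $nh^{2\beta+1}\le1$ no estimator of the same precision improves on this order. A similar representation holds for sufficiently smooth positive densities on the unit cube, if $nh^{d+4}$ grows polynomially. On the torus of dimension $d\ge2$, however, no estimator commutes with all smooth maps to an order below its own standard deviation.

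*Mathematics Subject Classifications:* 62G07, 62G15, 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with a continuous distribution function $F$, and put $U_i=F(X_i)$. The empirical distribution function of the $X_i$ at $x$ equals that of the uniform variables $U_i$ at $F(x)$. Its error can therefore be tabulated once and for all, and the scale on which the data were recorded is irrelevant. The usual estimators of $f=F'$ have neither property. Their bias, variance and higher cumulants depend on $f$. Smoothing $\log X_i$ also gives a different answer from smoothing $X_i$, so the choice of scale has a literature of its own (Devroye and Györfi 1985, Chap. 9; Wand et al. 1991).

The transformation kernel density estimator (TKDE) of Ruppert and Cline (1994) lets the data choose the scale. From a pilot density $\hat f_0$ one computes

$$\hat f_k(x)=\hat f_{k-1}(x)\,\frac1n\sum_{i=1}^nK^\circ_{h_k}\big(\hat F_{k-1}(x)-\hat F_{k-1}(X_i)\big),\qquad k=1,\dots,t.\tag{1.1}$$

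Here $\hat F_k$ is the distribution function of $\hat f_k$, the kernel $K$ is a probability density, $K_a(v)=K(v/a)/a$, and $K_a^\circ(v)=\sum_{l\in\mathbb Z}K_a(v+l)$. Wrapping the kernel makes every $\hat f_k$ integrate to one.

Hössjer and Ruppert (1995) found the leading terms of the TKDE, and Hössjer (1996) did so for a general class of iterated estimators. Theorem 7.1 of the latter paper shows that an oversmoothed pilot can be replaced by the true density at a stochastic cost $O_p((nh)^{-1/2}n^{-\varepsilon})$, for some $\varepsilon>0$. It concerns methods whose ideal version has a finite bias order, which the TKDE does not. Remark 7.1 there suggests letting the bandwidth orders decrease from step to step.

We take up this suggestion and find that it can remove the influence of the pilot to all orders. Our main result (Theorem 4.1) is

$$\frac{\hat f_t(x)}{f(x)}=\Xi(F(x))+O(h^\beta),\tag{1.2}$$

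valid where $f$ is positive and Hölder smooth of order $\beta\ge1$, for a suitable pilot, bandwidth schedule and number of steps. Here $h=h_t$, and $\Xi$ is an explicit function of $U_1,\dots,U_n$. The fluctuations of $\Xi$ have the usual size $(nh)^{-1/2}$. The point of (1.2) is that the remainder contains no stochastic term of order $h(nh)^{-1/2}$, $(nh)^{-1}$, or the like. For smooth $f$ it can be far smaller than $1/n$. Theorem 6.2 shows that its order is optimal when $nh^{2\beta+1}\le1$.

The closest precedent is the nearest neighbour estimator (Loftsgaarden and Quesenberry 1965). The probability content of its window has a beta law, which gives a pointwise pivot with remainder $O(h^{\beta\wedge2})$. Spacings also give conservative finite sample bands under shape restrictions (Hengartner and Stark 1995). Kernel estimators of the quantile density are pivotal to first order, which Franguridi (2022) uses to construct bands. We know of no earlier estimator satisfying (1.2) for arbitrary $\beta$.

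The alternative is to approximate an error law that depends on $f$. The limit of Bickel and Rosenblatt (1973) is approached at a logarithmic rate (Hall 1991), and bootstrap bands reach a polynomial rate (Chernozhukov et al. 2014). The pointwise coverage expansions of Hall (1992) and Calonico et al. (2018) contain a term of order $(nh)^{-1}$, however smooth $f$ is. In regular problems such terms can be removed successively by nested resampling (Beran 1987), and Koike (2024) proves second order accuracy of a double bootstrap for high-dimensional maxima. With (1.2) there is no law to estimate, since one simulation from the uniform distribution serves for all smooth densities.

Our results are asymptotic, and the constants and iteration numbers in the proofs are large. We make no claim about small samples or data-driven bandwidths.

Section 2 defines $\Xi$, and Sect. 3 explains how the pilot is forgotten. The main results are stated in Sect. 4 and illustrated in Sect. 5. Section 6 treats confidence bands and optimality, and Sect. 7 multivariate data. All proofs are in the appendices.

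Unnumbered constants $C$ and $c$ are positive and may differ between occurrences. For an integer $s\ge0$, a scale $a>0$ and an interval $W$, we write
$$\|e\|_{s,a,W}=\max_{0\le j\le s}a^j\sup_W|e^{(j)}|.$$
If $p$ is the largest integer strictly below $\beta$, the $C^\beta$ norm is $\max_{j\le p}\sup|e^{(j)}|$ plus the Hölder constant of $e^{(p)}$ of exponent $\beta-p$.

## 2 Ideal estimator and equivariance

Let $Q$ be the quantile function of $F$, so that $X_i=Q(U_i)$ almost surely. Put $G_k=\hat F_k\circ Q$. On an interval where $Q$ has a continuous positive derivative $q=1/(f\circ Q)$, the derivative of $G_k$ is the ratio
$$g_k=(\hat f_k/f)\circ Q,$$
and (1.1) becomes

$$g_k(u)=g_{k-1}(u)\,\frac1n\sum_{i=1}^nK^\circ_{h_k}\big(G_{k-1}(u)-G_{k-1}(U_i)\big).\tag{2.1}$$

This is again (1.1), now applied to the $U_i$. The distribution $F$ enters only through the starting value.

The ideal pilot $\hat f_0=f$ corresponds to the starting value $g_0^{\rm id}\equiv1$ on $[0,1]$. Let $g_k^{\rm id}$ be the resulting iterates, and define
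$$\Xi=g_t^{\rm id}.$$
Extend these functions periodically, and let $\mu=n^{-1}\sum_i\sum_{l\in\mathbb Z}\delta_{U_i+l}$. Then
$$g_k^{\rm id}(u)=g_{k-1}^{\rm id}(u)\int K_{h_k}\Big(\int_v^ug^{\rm id}_{k-1}\Big)\mu(dv).$$
The law of $\mu$ is translation invariant, so $\Xi$ is a stationary process. Its law does not involve $F$.

The recursion is local. Define

$$T_ag(u)=g(u)\int_{[u-2a,u+2a]}K_a\Big(\int_v^ug\Big)\mu(dv).\tag{2.2}$$

Suppose that $K$ vanishes outside $[-1,1]$, and that $g_{k-1}\ge3/4$ on $[u-2h_k,u+2h_k]\subset(0,1)$. Then $G_{k-1}$ increases by at least $3h_k/2$ on each half of this interval. Since $G_{k-1}$ is monotone with values in $[0,1]$, neither the more distant observations nor the wrapped terms contribute to (2.1). Hence

$$g_k(u)=T_{h_k}g_{k-1}(u).\tag{2.3}$$

For periodic iterates such as $g_k^{\rm id}$, the interval need not lie in $(0,1)$.

## 3 Recursive formula for the effect of the pilot

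This section describes the mechanism, and Appendix A gives the precise statements. Let $e_k$ be the difference between two solutions of (2.3) that use the same data but different starting values. Write $\Delta_ae=e-K_a*e$. Linearization around $g\equiv1$ gives

$$e_k=\Delta_{h_k}e_{k-1}+\rho_k.\tag{3.1}$$

The term $\rho_k$ collects the interactions of $e_{k-1}$ with the sampling noise and the current estimation error. It is smaller than $e_{k-1}$ by a factor of order $n^{-\kappa}$, for some $\kappa>0$.

Repeating a bandwidth $a$ removes the part of $e$ that varies slowly on the scale $a$. This is the twicing mechanism behind the bias reduction of the TKDE. It does not efficiently remove $\rho_k$, which varies on the scale $a$ itself. But $\rho_k$ is smooth on that scale, so it varies slowly relative to a smaller bandwidth $\theta a$.

We therefore use $m$ stages, each repeating one bandwidth $m$ times, and multiply the bandwidth by $\theta=n^{-\kappa/m}$ between stages. Measure $e$ by its first $s\le m$ derivatives on the current scale. One stage then multiplies its size by

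$$O(\theta^s+n^{-\kappa})=O(\theta^s).\tag{3.2}$$

After $m$ stages the bandwidth has decreased only by the factor $n^{-\kappa}$, while the effect of the pilot has decreased by $n^{-\kappa s}$. Since $s$ can be as large as $m$, any power of $n$ is within reach. The use of a sequence of smoothing scales is reminiscent of Nash–Moser iteration (Moser 1966).

## 4 Regularity conditions and main results

We impose the following conditions on the estimator.

(i) $K\in C^\infty(\mathbb R)$ is a symmetric probability density, positive on $(-1,1)$ and zero elsewhere.

(ii) For a fixed $\kappa\in(0,1/9)$, the final bandwidth satisfies $n^{5\kappa-1}\le h\le n^{-4\kappa}$.

(iii) For an integer $m$ with $2\le m\le(\log n)^{1/4}$,
$$t=m^2,\qquad h_k=h\,n^{\kappa(1-\lceil k/m\rceil/m)},\quad k=0,\dots,t.$$
In particular, $h_0=hn^\kappa$ and $h_t=h$.

(iv) The pilot is obtained from the kernel quantile estimator (Parzen 1979). Let $Q_n(y)=X_{(\lceil ny\rceil)}$ for $0<y\le1$, extended by $X_{(1)}$ to the left and by $X_{(n)}$ to the right. Then $\hat F_0$ is the distribution function whose quantile function on $(0,1)$ is $\hat Q=K_{h_0}*Q_n$.

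Since $\hat Q'(y)=\sum_{i<n}K_{h_0}(y-i/n)(X_{(i+1)}-X_{(i)})>0$ on $[0,1]$, the pilot has a density.

The condition on $F$ is local and does not involve the size of $f$. We call $F$ *$(\beta,L,\tau)$-regular at $u$* if $[u-\tau,u+\tau]\subset(0,1)$, the function $Q$ has a positive derivative $q$ on this interval, and
$$v\mapsto q(u+\tau v)/q(u)\quad\text{has }C^\beta[-1,1]\text{ norm at most }L.$$

The only randomness that has to be controlled is described by the event
$$\mathcal E=\big\{\,|\mu(J)-|J||\le n^{-2\kappa}h\ \text{ for all intervals }J\text{ of length }|J|\le h\,\big\}.$$

**Theorem 4.1** *Assume (i)–(iv). Then $P(\mathcal E^c)\le Cn^2\exp(-cn^\kappa)$. Given $\beta\ge1$ and $L$, there are $C_1$ and $n_1$, depending only on $K,\kappa,\beta,L$, with the following property. Suppose that $n\ge n_1$, $m\ge\beta/\kappa$ and $\mathcal E$ occurs. Then*

$$\Big|\frac{\hat f_t(x)}{f(x)}-\Xi(F(x))\Big|\le C_1^{m^3}\Big(\frac h\tau\Big)^\beta\tag{4.1}$$

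*for every continuous $F$, every $\tau\ge hn^{3\kappa}$, and every $x$ such that $F$ is $(\beta,L,\tau)$-regular at $F(x)$.*

For fixed $m$ the factor $C_1^{m^3}$ is a constant. For all $m$ allowed by (iii) it is $n^{o(1)}$.

A strictly increasing transformation of the data leaves the $U_i$ unchanged. Applying (4.1) on both scales gives the following result.

**Corollary 4.1** *In the setting of Theorem 4.1, let $\phi$ be continuous and strictly increasing, and let $\hat f_t^\phi$ be the estimator computed from $\phi(X_1),\dots,\phi(X_n)$. If the laws of $X_1$ and $\phi(X_1)$ are both $(\beta,L,\tau)$-regular at $F(x)$, then on $\mathcal E$*
$$|\hat f^\phi_t(\phi(x))\,\phi'(x)-\hat f_t(x)|\le2C_1^{m^3}(h/\tau)^\beta f(x).$$

The next proposition shows that $\Xi$ behaves to first order like the usual kernel estimator of a uniform density. Its effective kernel is the one given by the recursion in Hössjer (1996, Example 6.3).

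**Proposition 4.1** *Assume (i)–(iii), and let $A>0$. With probability $1-O(n^{-A})$,*
$$\sup_u|\Xi(u)-1|\le C\,3^t\big(\log n/(nh)\big)^{1/2}.$$
*If $m$ is fixed, then with the same probability and uniformly in $u$,*
$$\Xi(u)=\int\bar K_h(u-v)\,\mu(dv)+O\big((nh)^{-1/2}n^{-\kappa/(3m)}\big),\qquad\bar K=\sum_{j=1}^m(-1)^{j-1}\binom mjK^{*j}.$$
*In particular, $(nh)^{1/2}(\Xi(u)-1)$ then converges in law to $N(0,\int\bar K^2)$.*

## 5 Examples

*Example 5.1. Hölder densities.* Let $f$ be positive and $C^\beta$ in a neighbourhood of a compact interval, with $F$ an arbitrary continuous distribution function elsewhere. Then $q=1/(f\circ Q)$ is $C^\beta$ near the corresponding quantiles, so $\tau$ may be taken constant. For fixed $m\ge\beta/\kappa$ we obtain (1.2), uniformly over the interval. With $\kappa$ small and $h=(\log n/n)^{1/(2\beta+1)}$, the estimator has the usual optimal uniform rate $(\log n/n)^{\beta/(2\beta+1)}$ there.

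*Example 5.2. Tails and poles.* Suppose that $q$ is positive and smooth on $(0,1)$, with

$$|q^{(j)}(u)|\le L_j\,q(u)\,\big(u(1-u)\big)^{-j},\qquad j=1,2,\dots.\tag{5.1}$$

Direct differentiation verifies this for the exponential, logistic, Cauchy, Pareto and Weibull laws, including Weibull densities with a pole. For the normal law, $q'=Qq^2$, so $q^{(j)}$ is $q^{j+1}$ times a polynomial of degree $j$ in $Q$. Then (5.1) follows from Mills' ratio.

Under (5.1), $F$ is $(\beta,L,\tau)$-regular at every $u\in[2\tau,1-2\tau]$, for every $\beta$ and with $L$ independent of $\tau$. Take $\tau=hn^{3\kappa}$ and $m=\lfloor(\log n)^{1/4}\rfloor$. Theorem 4.1 gives, on $\mathcal E$,
$$\sup_{2\tau\le F(x)\le1-2\tau}\Big|\frac{\hat f_t(x)}{f(x)}-\Xi(F(x))\Big|=O(n^{-A})\qquad\text{for every }A>0.$$
Consider a normal and a Cauchy sample generated from the same uniforms. Outside tails of vanishing probability, this one estimator makes the same relative error on both samples at corresponding quantiles, to every polynomial order.

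## 6 Confidence bands and optimality

We now pass from (4.1) to distribution functions. The end points of a band are taken to be order statistics, since these transform along with the data. For fixed ranks $i<j$, which may depend on $n$, put
$$S=\sup_{X_{(i)}\le x\le X_{(j)}}\Big|\frac{\hat f_t(x)}{f(x)}-1\Big|,\qquad S^{\rm id}=\sup_{U_{(i)}\le u\le U_{(j)}}|\Xi(u)-1|.$$

**Theorem 6.1** *Assume (i)–(iv), with $\beta\ge1$, a fixed $m\ge\beta/\kappa$, and $\tau\ge hn^{3\kappa}$. The following bounds hold for large $n$, with $C$ depending only on $K,\kappa,\beta,L,m$.*

*(a) If $F$ is $(\beta,L,\tau)$-regular at $F(x)$, then*
$$\sup_z\big|P(\hat f_t(x)/f(x)\le z)-P(\Xi(1/2)\le z)\big|\le C(nh)^{1/2}(h/\tau)^\beta.$$

*(b) Let $F$ have a density and be $(\beta,L,\tau)$-regular at each point of $[u_1,u_2]$. Put $\pi_n=P(U_{(i)}<u_1)+P(U_{(j)}>u_2)$. Then*
$$\sup_z\big|P(S\le z)-P(S^{\rm id}\le z)\big|\le C(nh\log n)^{1/2}(h/\tau)^\beta+2\pi_n,$$
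*and the same bound holds for every atom of $S^{\rm id}$.*

Let $z_\alpha$ be the $(1-\alpha)$-quantile of $S^{\rm id}$. It does not depend on $F$ or on the data. The inequalities $|\hat f_t(x)/f(x)-1|\le z_\alpha$ define a band for $f$ on $[X_{(i)},X_{(j)}]$, whose coverage error is at most twice the bound in (b).

In Example 5.2 we may take $u_1=1-u_2=2\tau$ and $i=n+1-j=\lceil4n\tau\rceil$, so that $\pi_n\le2e^{-cn\tau}$. For any given $A$, a sufficiently large fixed $m$ then gives coverage error $O(n^{-A})$. The relative width of the band is $O((\log n/(nh))^{1/2})$.

The next theorem applies to all estimators. Let $\mathcal F$ consist of the continuous $F$ with $F(1/2)=1/2$ that are $(\beta,L,1/4)$-regular at $1/2$.

**Theorem 6.2** *Let $\beta\ge1$, $L>1$, $B\ge1$ and $4B^2\le nh\le h^{-2\beta}$. Let $\hat\vartheta$ be any estimator of $f(1/2)$, and let $Z$ be a random variable with $P(|Z-1|\le B(nh)^{-1/2})\ge1/2$. Suppose that $r,\eta\ge0$ satisfy*

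$$P(Z\le z-r)-\eta\le P_F\big(\hat\vartheta/f(1/2)\le z\big)\le P(Z\le z+r)+\eta\tag{6.1}$$

*for all $z$ and all $F\in\mathcal F$. Then, with $c=c(\beta,L,B)>0$,*
$$r\ge ch^\beta\qquad\text{or}\qquad\eta\ge c(nh)^{1/2}h^\beta.$$

*Remark 6.1.* For fixed $m$, Proposition 4.1 shows that $Z=\Xi(1/2)$ meets the hypothesis for a suitable $B$. Theorem 4.1 gives (6.1) with $r=Ch^\beta$ and a negligible $\eta$. Theorem 6.1(a) gives it with $r=0$ and $\eta=C(nh)^{1/2}h^\beta$. Both orders are thus optimal when $nh^{2\beta+1}\le1$.

*Remark 6.2.* The lower bound concerns the whole error distribution. A symmetric two-sided interval can benefit from cancellation. Those of Hall (1992) and Calonico et al. (2018) have coverage error of order $(nh)^{-1}+nh^{2\beta+1}+h^\beta$, which is smaller than the bound in Theorem 6.1(a) under slight undersmoothing. For $h=n^{-\gamma}$, our bound is smaller as soon as $\beta>3(1-\gamma)/(2\gamma)$.

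## 7 Multivariate data

Let $\Omega=[0,1]^d$ with $d\ge2$. For a function $g$ on $\Omega$, let $g_{[l]}(x_1,\dots,x_l)$ be its integral over the remaining variables, so that $g_{[d]}=g$ and $g_{[0]}=\int g$. If $g$ is a positive density, its Rosenblatt (1952) transformation $\Psi_g$ has the components

$$\Psi_{g,l}(x)=\frac{\int_0^{x_l}g_{[l]}(x_1,\dots,x_{l-1},w)\,dw}{g_{[l-1]}(x_1,\dots,x_{l-1})},\qquad l=1,\dots,d.\tag{7.1}$$

It maps $\Omega$ onto itself and has Jacobian determinant $g$. Thus the variables $U_i=\Psi_f(X_i)$ are uniform on $\Omega$.

To include the boundary, we use a signed kernel $\Lambda_a(y,z)$ on $\Omega\times\Omega$, constructed in Appendix C. It is smooth and symmetric, vanishes for $|y-z|_\infty>2a$, and reproduces polynomials of degree less than a given integer $s$. Its derivatives of order $j$ are $O(a^{-d-j})$.

Put $h_0=n^{-1/(2s+d+1)}$ and $h_k=h_0(h/h_0)^{k/t}$. Starting from $\hat f_{-1}\equiv1$, compute for $k=0,\dots,t$

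$$\hat f_k(x)=\hat f_{k-1}(x)\,\frac1n\sum_{i=1}^n\Lambda_{h_k}\big(\Psi_{\hat f_{k-1}}(x),\Psi_{\hat f_{k-1}}(X_i)\big).\tag{7.2}$$

If the result is not strictly positive on $\Omega$, put $\hat f_k=\hat f_{k-1}$ instead. Every $\hat f_k$ is then a positive probability density. Let $\Xi$ be the result of applying the steps $k=1,\dots,t$ to the $U_i$, starting from the constant $1$.

**Theorem 7.1** *Fix an integer $s\ge d\vee3$, numbers $\kappa,L,A>0$, and an integer $t>(s+2)\max(3/\kappa,\,2s+d+1)$. Suppose that $h\le h_0$ and $nh^{d+4}\ge n^\kappa$. Uniformly over densities with $\|\log f\|_{C^s(\Omega)}\le L$, with probability $1-O(n^{-A})$,*
$$\sup_\Omega\Big|\frac{\hat f_t}{f}-\Xi\circ\Psi_f\Big|\le Ch^s,\qquad\sup_\Omega|\Xi-1|\le C\Big(\frac{\log n}{nh^d}\Big)^{1/2}.$$

Here $C^s(\Omega)$ denotes the $s$ times continuously differentiable functions. It follows that $\sup|\hat f_t/f-1|$ and $\int|\hat f_t-f|$ differ by $O(h^s)$ from $\sup|\Xi-1|$ and $\int|\Xi-1|$, whose laws are known.

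This estimator depends on the coordinate system, and some such dependence is unavoidable. Identify opposite faces of $\Omega$. For $j\ne l$, let $\phi_{jl}$ replace $x_j$ by $x_j+2x_l$ modulo one. These maps are smooth, volume preserving diffeomorphisms of the torus, and they fix the centre $x_0$ of $\Omega$. An equivariant estimate of $f(x_0)$ would be unchanged by them.

**Theorem 7.2** *Let $d\ge2$, and let $U_1,\dots,U_n$ be uniform on $\Omega$. For every $n$ and every square integrable statistic $\hat\vartheta$,*
$$\max_{j\ne l}E\big(\hat\vartheta(\phi_{jl}U_1,\dots,\phi_{jl}U_n)-\hat\vartheta(U_1,\dots,U_n)\big)^2\ge\frac{\operatorname{Var}\hat\vartheta}{25(d-1)}.$$

Thus one of finitely many fixed changes of coordinates moves any estimate by a fixed fraction of its standard deviation, in contrast to Corollary 4.1. The proof adapts the expander argument of Margulis (1973) and Gabber and Galil (1981).

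## 8 Outlook

The argument uses two features of the model. Changes of variable carry every distribution to a fixed one, and the estimation step commutes with them. Poisson intensities under time changes have a similar structure, as do Gaussian spectral densities under filtering. It would be interesting to know whether (1.2) has counterparts there.

We have not tried to minimize the number of iterations. We also do not know whether the remainder can be made exponentially small for analytic $f$, or whether the condition on $nh^{d+4}$ in Theorem 7.1 is needed.

## Appendix A. Proofs of Theorem 4.1 and Proposition 4.1

**Lemma A.1** *Let $P_n$ be the empirical measure of a sample from a law $P$ on $[0,1]^d$ with bounded density, and let $a,\nu\in(0,1]$. Except with probability $Cn^{2d}\exp(-cn\nu^2a^d)$, we have $|P_n(J)-P(J)|\le\nu a^d$ for all boxes $J$ with sides at most $a$. The constants depend only on $d$ and the bound on the density.*

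*Proof.* We may assume that $n\nu a^d$ exceeds a large constant, since otherwise the claim is trivial. Each $J$ lies between two boxes with vertices in $n^{-1}\mathbb Z^d$, the inner one possibly empty. They have sides at most $3a$, and their probabilities differ by at most $C/n\le\nu a^d/2$. Apply Bernstein's inequality to each of the $O(n^{2d})$ such boxes. □

Modulo one, an interval of length at most $h$ is a union of at most two intervals in $[0,1]$. Since $n\cdot n^{-4\kappa}h\ge n^\kappa$, the bound on $P(\mathcal E^c)$ follows. By subdivision, on $\mathcal E$,

$$|\mu(J)-|J||\le2n^{-2\kappa}(|J|\vee h)\quad\text{for all bounded intervals }J.\tag{A.1}$$

**Lemma A.2** *Let $W$ be an interval, and let $W'$ be obtained by removing $2a$ from each end. Suppose that $|\mu(J)-|J||\le\nu a$ whenever $|J|\le4a$, where $\nu\le1$. Let $g,\tilde g$ have $s$ continuous derivatives and lie within $\epsilon\le1/4$ of $1$ in the norm $\|\cdot\|_{s,a,W}$. Then, with $C=C(K,s)$,*

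$$\|T_a1-1\|_{s,a,W'}\le C\nu,\tag{A.2}$$

$$\|T_ag-T_a\tilde g-\Delta_a(g-\tilde g)\|_{s,a,W'}\le C(\epsilon+\nu)\|g-\tilde g\|_{s,a,W}.\tag{A.3}$$

*Proof.* By rescaling we may take $a=1$, and we drop the subscripts of the norms. For $H(u,v)$ defined for $u\in W'$ and $|v-u|\le2$, put
$$[H]=\max_{j\le s,\ i\le1}\sup|\partial_u^j\partial_v^iH|.$$
Suppose that $H$ vanishes for $|v-u|\ge3/2$. Differentiating under the integral sign, and integrating by parts in $v$ for the second bound, gives

$$\Big\|\int H(\cdot,v)\,dv\Big\|\le C[H],\qquad\Big\|\int H(\cdot,v)\,(\mu(dv)-dv)\Big\|\le C\nu[H].\tag{A.4}$$

Write $A_g(u,v)=\int_v^ug$. This is linear in $g$, with $A_1=u-v$ and $[A_e]\le C\|e\|$. By the mean value theorem and the chain rule,

$$[K^{(i)}(A_g)-K^{(i)}(A_1)]\le C\epsilon,\qquad i=0,1.\tag{A.5}$$

These functions vanish for $|v-u|\ge4/3$, because $g\ge3/4$.

Now $T_1g=gN(g)$, where $N(g)=\int K(A_g)\,\mu(dv)$. By (A.4) and (A.5), $\|N(g)-1\|\le C(\epsilon+\nu)$. Taking $g\equiv1$ and $\epsilon=0$ proves (A.2).

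The derivative of $N$ at $g$ in the direction $e$ is $\dot N=\int K'(A_g)A_e\,\mu(dv)$. Replacing $\mu(dv)$ by $dv$ changes it by at most $C\nu\|e\|$ in norm. Replacing $A_g$ by $A_1$ then changes it by at most $C\epsilon\|e\|$. What remains is
$$\int K'(u-v)A_e(u,v)\,dv=\int K(u-v)\,\partial_vA_e(u,v)\,dv=-K*e(u).$$
The derivative of $T_1$ is therefore
$$eN(g)+g\dot N=\Delta_1e+e(N(g)-1)-(g-1)K*e+g(\dot N+K*e).$$
The last three terms have norm at most $C(\epsilon+\nu)\|e\|$. Integrating along the segment from $\tilde g$ to $g$ proves (A.3). □

**Lemma A.3** *Assume (i)–(iii). Given an integer $s\ge0$ and $B>0$, there are $C_0$ and $n_0$, depending only on $K,\kappa,s,B$, such that the following holds on $\mathcal E$ for $n\ge n_0$ and $m\ge s$. Let $W=[u-h_0,u+h_0]$, and let $g_0,\tilde g_0$ have $s$ continuous derivatives and lie within $Bn^{-\kappa}$ of $1$ in $\|\cdot\|_{s,h_0,W}$. Define $g_k=T_{h_k}g_{k-1}$ and $\tilde g_k=T_{h_k}\tilde g_{k-1}$. Then all iterates lie within $o(1)$ of $1$ on their domains, uniformly, and*

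$$|g_t(u)-\tilde g_t(u)|\le C_0^{m^3}n^{-\kappa s}\|g_0-\tilde g_0\|_{s,h_0,W}.\tag{A.6}$$

*Proof.* Put $\theta=n^{-\kappa/m}$. The domain $W_k$ of $g_k$ has centre $u$ and half-length
$$h_0-2\sum_{i=1}^kh_i\ge h_0(1-2m^2\theta)\ge h_0/2$$
for large $n$. Write $\|\cdot\|_k=\|\cdot\|_{s,h_k,W_k}$, and note that $\|\cdot\|_{s,h_k,W_{k-1}}\le\|\cdot\|_{k-1}$. By (A.1), Lemma A.2 applies at each step with $\nu=8n^{-2\kappa}$.

Put $\epsilon=3^t(Bn^{-\kappa}+C\nu)$, with $C\ge1$ from Lemma A.2. By (iii), $\epsilon\to0$ uniformly in $m$. We may therefore assume that $\epsilon\le1/4$ and $C(\epsilon+\nu)\le1$. The operator $\Delta_a$ has norm at most $2$. As long as $\|g_{k-1}-1\|_{k-1}\le\epsilon$, (A.2) and (A.3) give

$$\|g_k-1\|_k\le3\|g_{k-1}-1\|_{k-1}+C\nu.\tag{A.7}$$

By induction, $\|g_k-1\|_k\le\epsilon$ for all $k\le t$, and likewise for $\tilde g_k$.

Hence $e_k=g_k-\tilde g_k$ satisfies (3.1), with

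$$\|\rho_k\|_k\le C\epsilon\|e_{k-1}\|_{k-1},\qquad\|e_k\|_k\le3\|e_{k-1}\|_{k-1}.\tag{A.8}$$

The operator $\Delta_a$ commutes with differentiation. Moreover, $|\Delta_ae|$ is bounded both by $2\sup|e|$ and by $a\sup|e'|$, with suprema over a neighbourhood of radius $a$. Using the second bound $s-j$ times and the first for the remaining factors, we get

$$a^j\sup|(\Delta_a^me)^{(j)}|\le2^ma^s\sup|e^{(s)}|,\qquad0\le j\le s.\tag{A.9}$$

Let $k<t$ be a multiple of $m$. The next $m$ steps all use the bandwidth $a=\theta h_k$, so
$$e_{k+m}=\Delta_a^me_k+\sum_{i=1}^m\Delta_a^{m-i}\rho_{k+i}.$$
By (A.8) and (A.9),
$$\|e_{k+m}\|_{k+m}\le\big(2^m\theta^s+Cm3^m\epsilon\big)\|e_k\|_k.$$
Since $\epsilon\le C3^{m^2}n^{-\kappa}$ and $n^{-\kappa}=\theta^m\le\theta^s$, the factor in parentheses is at most $C_0^{m^2}\theta^s$. Multiplying over the $m$ stages proves (A.6). □

**Lemma A.4** *Assume (i)–(iv), and let $F$ be $(\beta,L,\tau)$-regular at $u$, with $\beta\ge1$ and $\tau\ge hn^{3\kappa}$. Put $\delta=(h/\tau)^\beta$, and let $s$ be the integer for which $n^{-2\kappa}<\delta n^{\kappa s}\le n^{-\kappa}$. Then $1\le s\le\beta/\kappa$. On $\mathcal E$ and for large $n$, the function $g_0=(\hat f_0/f)\circ Q$ is continuous on $W=[u-h_0,u+h_0]$, and there is a smooth $\tilde g_0$ with*

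$$\sup_W|g_0-\tilde g_0|\le C\delta,\qquad\|\tilde g_0-1\|_{s,h_0,W}\le C\delta n^{\kappa s}.\tag{A.10}$$

*The constants depend only on $K,\kappa,\beta,L$.*

*Proof.* The bounds on $s$ follow from $n^{-\beta}\le\delta\le n^{-3\kappa}$. An increasing affine map of the data does not change $g_0$, so we may assume that $Q(u)=u$ and $q(u)=1$. Put $\nu=n^{-2\kappa}$, so that $h_0/\tau\le\nu$. By regularity,

$$|q(v)-1|\le C\nu,\qquad|Q(v)-v|\le C\nu h_0\qquad\text{for }|v-u|\le6h_0.\tag{A.11}$$

Let $y=\mu((0,u])$. By (A.1), $\mu((0,u+w])=y+w+O(\nu h_0)$ for $|w|\le6h_0$. Inverting, we see that for $|w|\le5h_0$ the point $y+w$ lies in $(0,1)$ and
$$U_{(\lceil n(y+w)\rceil)}=u+w+O(\nu h_0).$$
By (A.11), also $Q_n(y+w)=u+w+O(\nu h_0)$.

Convolution with $K_{h_0}$ preserves linear functions. Hence, for $|w|\le4h_0$ and $0\le j\le s+1$, the $j$th derivative of $\hat Q(y+w)-u-w$ is $O(\nu h_0^{1-j})$. Differentiating the inverse function gives

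$$\|\hat f_0-1\|_{s,h_0,[u-3h_0,u+3h_0]}\le C\nu.\tag{A.12}$$

Let $p$ be the largest integer below $\beta$. Choose $\chi\in C_c^\infty(-1,1)$ such that convolution with $\chi$ preserves polynomials of degree at most $p$, and put $\tilde q=\chi_h*q$. For $1\le j\le p$ we have $|\tilde q^{(j)}|\le C\tau^{-j}$ on $W$. Subtracting a Taylor polynomial of $q$ shows that, on $W$,
$$|\tilde q-q|\le C\delta,\qquad|\tilde q^{(j)}|\le C\delta h^{-j}\quad(p<j\le s).$$
Since $h_0/h=n^\kappa$ and $\nu<\delta n^{\kappa s}$, it follows that $\|\tilde q-1\|_{s,h_0,W}\le C\delta n^{\kappa s}$.

Finally, put $\tilde Q(v)=u+\int_u^v\tilde q$ and $\tilde g_0=(\hat f_0\circ\tilde Q)\tilde q$. The second bound in (A.10) follows from (A.12) and the chain rule. The first follows from $g_0=(\hat f_0\circ Q)q$, since $|\tilde Q-Q|\le C\delta h_0$ on $W$ and $|\hat f_0'|\le C\nu/h_0$. □

*Proof of Theorem 4.1.* Let $u=F(x)$, and take $\delta,s,\tilde g_0$ from Lemma A.4. Run the recursion (2.3) on $W$ from each of $g_0$, $\tilde g_0$ and $1$. By Lemma A.3 all iterates exceed $3/4$. The argument leading to (2.3) then shows, by induction, that the first and third runs coincide with $(\hat f_k/f)\circ Q$ and $g_k^{\rm id}$ on $W_k$.

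Apply (A.6) with $0$ in place of $s$ to the first two runs, and with $s$ to the last two. This gives
$$|g_t(u)-\Xi(u)|\le C^{m^3}\delta+C^{m^3}n^{-\kappa s}\,\delta n^{\kappa s}.$$
Only finitely many values of $s$ occur, so (4.1) follows. □

*Proof of Proposition 4.1.* By Lemma A.1, with probability $1-O(n^{-A})$ the hypothesis on $\mu$ in Lemma A.2 holds at every step, with $a=h_k$ and $\nu=\nu_k=C(\log n/(nh_k))^{1/2}$. Take $s=0$ and $W=\mathbb R$. The sequence $\nu_k$ is non-decreasing and $3^t\nu_t\to0$. As in (A.7), we obtain $\sup|g_k^{\rm id}-1|\le C3^k\nu_k$, which proves the first claim.

Now fix $m$. Since $T_h1=K_h*\mu$, (A.3) shows that in the last $m$ steps
$$g_k^{\rm id}-1=\Delta_h(g^{\rm id}_{k-1}-1)+(K_h*\mu-1)+O(\nu_t^2).$$
At the start of these steps, $g^{\rm id}_{t-m}-1=O(\nu_tn^{-\kappa/(2m)})$. The expansion follows from $\sum_{i=0}^{m-1}\Delta_h^iK_h=\bar K_h$. Asymptotic normality follows from Lindeberg's theorem. □

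## Appendix B. Proofs of Theorems 6.1 and 6.2

Both proofs perturb the sample slightly and compare the two laws. For lower bounds this is Le Cam's two-point method. For its use in bounding concentration functions, see Chatterjee (2019).

Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(w)=w$ for $|w|\le1/2$. For $[b-a,b+a]\subset[0,1]$ and small $|\delta|$, define the diffeomorphism

$$\phi(u)=u-\delta a\,\psi((u-b)/a).\tag{B.1}$$

The density of $\phi(U_1)$ equals $1$ outside $[b-a,b+a]$ and is $1+O(\delta)$ inside. Let $P$ and $P_\phi$ be the laws of $(U_i)$ and $(\phi(U_i))$. Their Kullback–Leibler divergence is at most $Cn\delta^2a$, so by Pinsker's inequality

$$\|P_\phi-P\|_{\rm TV}\le C|\delta|(na)^{1/2}.\tag{B.2}$$

Let $\Xi^\phi$ denote the process $\Xi$ computed from the $\phi(U_i)$.

**Lemma B.1** *Assume (i)–(iii) with $m$ fixed. There is a constant $M$ such that the following holds on $\mathcal E$, for large $n$, $a=Mh$ and $|\delta|\le n^{-2\kappa}$. We have $|\Xi-1|\le1/8$ and $|\Xi^\phi-1|\le1$ everywhere, and*

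$$|\Xi^\phi(\phi(u))-\Xi(u)-\delta|\le|\delta|/10\qquad\text{if }|u-b|\le a/2,\tag{B.3}$$

$$|\Xi^\phi(u)-\Xi(u)|\le|\delta|/10\qquad\text{if }u\in[0,1],\ |u-b|\ge a.\tag{B.4}$$

*Proof.* By (2.1), $(\Xi^\phi\circ\phi)\phi'$ is the result of the recursion on the $U_i$ started from $g_0=\phi'$, which we extend periodically. For $1\le M\le n^\kappa$,
$$\|\phi'-1\|_{1,h_0,\mathbb R}\le C|\delta|n^\kappa/M\le Cn^{-\kappa}.$$
Lemma A.3 with $s=1$ gives $\sup|\Xi-1|=o(1)$ and
$$|\Xi^\phi(\phi(u))\phi'(u)-\Xi(u)|\le C|\delta|/M,$$
with $C$ independent of $M$. Choose $M$ so that $C/M\le1/20$. The claims follow because $\phi'=1-\delta$ in the range of (B.3), and $\phi$ is the identity in the range of (B.4). □

*Proof of Theorem 6.1.* Let $r$ be the right side of (4.1), and put $\delta=10r$ and $a=Mh$. For large $n$ we have $\delta\le n^{-2\kappa}$ and $2a\le\tau$. Terms of order $n^{-\beta}$, including $P(\mathcal E^c)$, can be absorbed in the asserted bounds.

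(a) By Theorem 4.1 and stationarity, it suffices to bound $P(|\Xi(1/2)-z|\le r)$. Take $b=1/2$ in (B.1). On $\mathcal E$, (B.3) gives $\Xi^\phi(1/2)\ge\Xi(1/2)+9r$. By (B.2), for every $y$,
$$P(\Xi(1/2)>y)\le P(\Xi(1/2)>y+9r)+P(\mathcal E^c)+Cr(nh)^{1/2}.$$
Taking $y=z-2r$ proves (a).

(b) Put $\zeta=\delta(nh\log n)^{1/2}$. We may assume that $\zeta\le1$. By Theorem 4.1, $|S-S^{\rm id}|\le r$ except with probability $P(\mathcal E^c)+\pi_n$. It therefore suffices to show that, for $z\ge0$,

$$P(|S^{\rm id}-z|\le r)\le C\zeta+\pi_n.\tag{B.5}$$

For $\sigma=\pm1$ and $b\in(a/2)\mathbb Z\cap[a,1-a]$, define
$$S_b^\sigma=\max_{U_{(i)}\le u\le U_{(j)}}\Big\{\sigma(\Xi(u)-1)-\Big(\frac{|u-b|}a-\frac14\Big)_+\Big\}.$$
Every point of $[u_1,u_2]\subset[\tau,1-\tau]$ is within $a/4$ of some $b$. Hence $S^{\rm id}=\max_{\sigma,b}S_b^\sigma$, except with probability $\pi_n$.

Split the points $b$ into eight classes, each with spacing $4a$. Fix $\sigma$ and a class $\mathcal C$, drop the superscript, and put $S_{\mathcal C}=\max_{b\in\mathcal C}S_b$. With $y=z-2r$, (B.5) will follow from

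$$P(y<S_{\mathcal C}\le y+4r)\le C\zeta.\tag{B.6}$$

For $b\in\mathcal C$, let $\phi_b$ be the map (B.1) with $\sigma\delta$ in place of $\delta$. It carries $[U_{(i)},U_{(j)}]$ onto the corresponding interval of the transformed sample. Consider the events
$$\mathcal A_b=\mathcal E\cap\{S_b=S_{\mathcal C}>y\},$$
$$\mathcal B_b=\{S_b>y+4r,\ \ S_b>S_{b'}\text{ for all }b'\in\mathcal C\setminus\{b\}\}.$$
We claim that $\phi_b$ maps each sample in $\mathcal A_b$ into $\mathcal B_b$.

On $\mathcal A_b$, the penalty at a point $u$ attaining $S_b$ is less than $1/8+2r<1/4$, so $|u-b|<a/2$. Moving $u$ to $\phi_b(u)$ changes the penalty by at most $\delta/2$. By (B.3), $S_b$ therefore increases by at least $0.4\,\delta=4r$.

Now let $b'\ne b$ belong to $\mathcal C$. Points within $a$ of $b$ carry a penalty greater than $2$ in $S_{b'}$, and (B.4) applies at all other points. The new value of $S_{b'}$ is thus at most $\max(S_{b'}+r,-1)$. This proves the claim, and so $P(\mathcal A_b)\le P_{\phi_b}(\mathcal B_b)$.

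Under $P_{\phi_b}$, the variable $\log(dP_{\phi_b}/dP)$ is a sum of independent terms bounded by $C\delta$. Its mean and variance are at most $Cn\delta^2h$. By Bernstein's inequality it is at most $C\zeta$, except with probability $n^{-\beta-1}$. Therefore
$$P(\mathcal A_b)\le e^{C\zeta}P(\mathcal B_b)+n^{-\beta-1}.$$
The events $\mathcal B_b$ are disjoint, and there are at most $n$ of them. Summation gives
$$P(S_{\mathcal C}>y)\le P(\mathcal E^c)+e^{C\zeta}P(S_{\mathcal C}>y+4r)+n^{-\beta},$$
which proves (B.6). □

*Proof of Theorem 6.2.* In (B.1), take $b=1/2$, $a=\lambda h$ and $\delta=c_0a^\beta$, where $\lambda\le1/4$ is chosen below. If $c_0=c_0(\beta,L)\le1$ is small enough, the laws of $U_1$ and $\phi(U_1)$ both belong to $\mathcal F$. Their densities at $1/2$ are $1$ and $1/(1-\delta)$.

Suppose that $r\le\delta/8$, since otherwise the first alternative holds. By (6.1) and (B.2),
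$$P(Z\le z-r)\le P\big(Z\le(1-\delta)z+r\big)+2\eta+C\delta(\lambda nh)^{1/2}.$$
It follows that every interval $(y-\delta/4,y]$ with $y\ge1/2$ contains $Z$ with probability at most $2\eta+C\delta(\lambda nh)^{1/2}$.

Put $w=B(nh)^{-1/2}$. The assumptions give $\delta\le w\le1/2$, so $[1-w,1+w]$ is covered by at most $9w/\delta$ such intervals. Hence
$$2\eta+C\delta(\lambda nh)^{1/2}\ge\frac{\delta(nh)^{1/2}}{18B}.$$
Choose $\lambda$ so that $C\lambda^{1/2}\le1/(36B)$. Then $\eta\ge\delta(nh)^{1/2}/(72B)$, which is the second alternative. □

## Appendix C. Proofs of Theorems 7.1 and 7.2

We first construct the kernel. Choose $\psi_0,\dots,\psi_{s-1}\in C_c^\infty(0,1)$ with $\int w^i\psi_j(w)\,dw=\delta_{ij}$ for $i,j<s$. For $y,z\in[0,1]$, put
$$M_a(y,z)=\frac1a\sum_{j<s}y^j\,\psi_j\Big(\frac{z-(1-a)y}a\Big).$$
This kernel vanishes for $|y-z|>a$. The substitution $z=(1-a)y+aw$ shows that it reproduces polynomials of degree less than $s$. So does the symmetric kernel of the operator
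$$M_a+M_a^*-M_a^*M_a=I-(I-M_a^*)(I-M_a).$$
Let $\Lambda_a$ be the $d$-fold tensor product of this symmetric kernel. It has the properties listed in Sect. 7, and it integrates to one in each argument. We use the same symbol for its integral operator.

Write $\|e\|_{s,a}=\max_{|\alpha|\le s}a^{|\alpha|}\sup_\Omega|\partial^\alpha e|$. Subtracting a Taylor polynomial at the point of evaluation gives

$$\|e-\Lambda_ae\|_{s,a}\le Ca^s\max_{|\alpha|=s}\sup_\Omega|\partial^\alpha e|.\tag{C.1}$$

Suppose that the conclusion of Lemma A.1 holds for $a$ and $\nu$, and that $H\in C^d(\Omega)$ vanishes outside a box with sides $O(a)$. One integration by parts in each variable, as in the Koksma–Hlawka inequality, gives

$$\Big|\int H\,d(P_n-P)\Big|\le C\nu a^d\max_{\alpha\in\{0,1\}^d}a^{|\alpha|}\sup|\partial^\alpha H|.\tag{C.2}$$

Now put $T_ag=gN(g)$, where $N(g)(u)=n^{-1}\sum_i\Lambda_a(\Psi_g(u),\Psi_g(U_i))$.

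**Lemma C.1** *Let $s\ge d$, and suppose that the $U_i$ satisfy the conclusion of Lemma A.1 for $a$ and $\nu$. Let $g,\tilde g\in C^s(\Omega)$ be densities within $\epsilon$ of $1$ in $\|\cdot\|_{s,a}$, where $\epsilon\le a\le1/4$. Then $\|N(g)-1\|_{s,a}\le C(\epsilon/a+\nu)$, and*
$$\|T_ag-T_a\tilde g-(I-\Lambda_a)(g-\tilde g)\|_{s,a}\le Ca^{-2}(\epsilon+\nu)\|g-\tilde g\|_{s,a}.$$

*Proof.* We drop the subscripts of the norm. Let $\int e=0$, and let $V_g$ be the derivative of $\Psi_g$ in the direction $e$. The numerator and denominator of (7.1) are bounded linear maps of $g$ in this norm, and the denominator is at least $3/4$. Hence
$$\|\Psi_g-\mathrm{id}\|\le C\epsilon,\qquad\|V_g\|\le C\|e\|,\qquad\|V_g-V_1\|\le C\epsilon\|e\|.$$
The $l$th component of $V_1$ is $\int_0^{x_l}e_{[l]}-x_le_{[l-1]}$. It vanishes on the faces $x_l=0$ and $x_l=1$, and
$$\operatorname{div}V_1=\sum_{l=1}^d(e_{[l]}-e_{[l-1]})=e.$$

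For functions $H(u,v)$ of two arguments, let $[H]$ be the maximum of $a^{|\alpha|+|\alpha'|}\sup|\partial_u^\alpha\partial_v^{\alpha'}H|$ over $|\alpha|\le s$ and $\alpha'\in\{0,1\}^d$. All integrands below vanish for $|u-v|>Ca$, and the required derivatives exist because $s\ge d$. By the mean value theorem and the chain rule,
$$[\Lambda_a(\Psi_g(u),\Psi_g(v))-\Lambda_a(u,v)]\le Ca^{-d-1}\epsilon.$$
Together with (C.2), this proves the bound on $N(g)-1$.

The derivative $\dot N$ of $N$ is the empirical mean over $v$ of
$$H_g(u,v)=\nabla_y\Lambda_a(\Psi_g(u),\Psi_g(v))\cdot V_g(u)+\nabla_z\Lambda_a(\Psi_g(u),\Psi_g(v))\cdot V_g(v).$$
In the same way,
$$[H_g]\le Ca^{-d-1}\|e\|,\qquad[H_g-H_1]\le Ca^{-d-2}\epsilon\|e\|.$$
The first term of $H_1$ integrates to zero in $v$, since $\int\Lambda_a(u,v)\,dv=1$. By the divergence theorem, the second integrates to $-\Lambda_ae(u)$. Thus (C.2) gives
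$$\|\dot N+\Lambda_ae\|\le C(\nu/a+\epsilon/a^2)\|e\|.$$
The derivative of $T_a$ is
$$(I-\Lambda_a)e+e(N(g)-1)-(g-1)\Lambda_ae+g(\dot N+\Lambda_ae).$$
Integration along the segment from $\tilde g$ to $g$ completes the proof. □

*Proof of Theorem 7.1.* The map $\Psi_f$ and its inverse are bounded in $C^s$, since the Jacobian matrix of $\Psi_f$ is triangular with diagonal bounded away from zero. Put $g_k=(\hat f_k/f)\circ\Psi_f^{-1}$.

The map $\Psi_{\hat f_k}\circ\Psi_f^{-1}$ is triangular, its $l$th component increases from $0$ to $1$ in the $l$th variable, and its Jacobian determinant is $g_k$. Integrating this determinant successively over the last variables shows that the map equals $\Psi_{g_k}$. So the $g_k$ obey the recursion (7.2) for the sample $U_1,\dots,U_n$, including its positivity rule. Let $g_k^{\rm id}$ be the iterates with $g_0^{\rm id}\equiv1$.

Put $\nu=C(\log n/(nh^d))^{1/2}$. We apply Lemma A.1 to the $U_i$ at the scales $h_1,\dots,h_t$ with tolerance $\nu$, and to the $X_i$ at the scale $h_0$ with tolerance $h_0^s$. All these conclusions hold with probability $1-O(n^{-A})$. On that event, (C.1) and (C.2) give $\|\hat f_0-f\|_{s,h_0}\le Ch_0^s$, and hence $\|g_0-1\|_{s,h_0}\le Ch_0^s$.

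We show by induction, with constants depending on $k\le t$, that

$$\|g_k^{\rm id}-1\|_{s,h_k}\le C\nu,\qquad\|g_k-g_k^{\rm id}\|_{s,h_k}\le Ch_k^s.\tag{C.3}$$

Let $\theta=h_k/h_{k-1}\ge n^{-1/t}$. If (C.3) holds for $k-1$, both iterates lie within $\epsilon=C(\nu+h_{k-1}^s)$ of $1$. Since $s\ge3$ and $nh^{d+4}\ge n^\kappa$,
$$h_k^{-2}(\epsilon+\nu)\le C(n^{-\kappa/3}+\theta^{-2}h_0)=o(\theta^s),$$
by the choice of $t$. So Lemma C.1 applies, and both updates are positive for large $n$. Comparing $g^{\rm id}_{k-1}$ with $1$ in that lemma gives the first bound in (C.3). Comparing it with $g_{k-1}$, and using (C.1), gives
$$\|g_k-g_k^{\rm id}\|_{s,h_k}\le C\theta^s\|g_{k-1}-g_{k-1}^{\rm id}\|_{s,h_{k-1}}\le Ch_k^s.$$
The case $k=t$ is the theorem. □

*Proof of Theorem 7.2.* Expand $\hat\vartheta$ in a Fourier series, with coefficients $c(\mathbf k)$ indexed by $\mathbf k=(k_{ij})\in\mathbb Z^{n\times d}$. For $2\le l\le d$, let $\mathcal K_l$ consist of those $\mathbf k$ for which $(k_{i1},k_{il})\ne(0,0)$ for some $i$. These sets cover all nonzero frequencies, so we can choose $l$ with
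$$\omega:=\sum_{\mathbf k\in\mathcal K_l}|c(\mathbf k)|^2\ge\frac{\operatorname{Var}\hat\vartheta}{d-1}.$$
For $\mathbf k\in\mathcal K_l$, let $p(\mathbf k)=(p_1,p_2)$ be its first nonzero pair $(k_{i1},k_{il})$. For $R\subset\mathbb Z^2\setminus\{0\}$, let $\omega(R)$ be the sum of $|c(\mathbf k)|^2$ over the $\mathbf k\in\mathcal K_l$ with $p(\mathbf k)\in R$.

Composition with $\phi_{l1}$ or $\phi_{1l}$ permutes the frequencies in $\mathcal K_l$. The two maps act on $p$ by
$$\Gamma_1p=(p_1+2p_2,\,p_2),\qquad\Gamma_2p=(p_1,\,p_2+2p_1).$$
Let $D^2$ be the maximum in the theorem. Parseval's identity and the triangle inequality give
$$\big|\omega(\Gamma_j^{\pm1}R)^{1/2}-\omega(R)^{1/2}\big|\le D,\qquad j=1,2.$$

The sets
$$R_1=\{p_2\ne0,\ -1\le p_1/p_2<1\},\qquad R_2=\{p_1\ne0,\ -1<p_2/p_1\le1\}$$
partition $\mathbb Z^2\setminus\{0\}$, so $\omega(R_j)\ge\omega/2$ for some $j$. The sets $R_j$, $\Gamma_jR_j$ and $\Gamma_j^{-1}R_j$ are disjoint. One of the last two therefore has mass at most $\omega/4$. Hence $D\ge(2^{-1/2}-1/2)\,\omega^{1/2}\ge\omega^{1/2}/5$. □
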